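\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\wt}{\widetilde}
\newcommand{\tp}{^{\rm T}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Nor}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fn}{\mathcal{F}_N}
\newcommand{\sumN}{\sum_{i=1}^{N}}
\newcommand{\oneN}{\frac{1}{N}}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}
\title{A short proof of asymptotic normality for\\ subsampled quantile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Wang and Ma on the asymptotic
normality of the subsampling estimator in quantile regression. The proof
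evaluates a subgradient of the objective function at one well chosen point.
It rests on Chebyshev's inequality and the expansion of a characteristic
function, and it does not use Knight's identity, the convexity lemma or an
argmin theorem. An example with independent standard normal errors shows that
the original statement lacks one deterministic condition, which the original
proof uses tacitly. We prove that this condition is necessary, so our argument
covers every case in which the theorem is true. We also deduce the limit
distributions of the two-step L-optimal and A-optimal estimators.
\end{abstract}

\section{Introduction}\label{sec:intro}

Quantile regression describes how covariates act on each part of the
distribution of a response, but it is expensive to fit when the number of
observations is very large. One remedy is to fit a weighted regression to a
small random subsample. Statistical properties of such estimators were studied
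by \cite{ma2015} for least squares and by \cite{wzm2018} for logistic
regression, where the sampling probabilities were chosen to minimize an
asymptotic mean squared error.

\cite{wangma} carried this program over to quantile regression. Their main
result, Theorem~1 of that paper, is the asymptotic normality of the subsample
estimator for general sampling probabilities that may depend on the responses.
Their proof follows the approach of \cite{pollard1991} and \cite{knight1998}.
Knight's identity splits the objective function into a linear term and an
integrated remainder. The first is treated by a conditional Lindeberg theorem,
and the second by moment calculations for the data and for the sampling. The
resulting quadratic approximation is transferred to the minimizer by the Basic
Corollary of \cite{hjort}, which itself depends on two lemmas: one upgrades
pointwise convergence of convex processes to uniform convergence, and the
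other bounds the distance between minimizers. The whole argument is then
repeated for the two-step estimators. In related work, \cite{ai2021} studied
Poisson sampling; \cite{yan2022} treated functional covariates, again through
Knight's identity; and \cite{li2026} treated longitudinal data with bounded
covariates, using smoothed estimating functions.

In this paper, we do not approximate the objective function at all. We work
with its subgradient, a weighted sum of indicators whose behavior at any fixed
point follows from Chebyshev's inequality. The subgradient at a point confines
every minimizer to a half-space, and we show that a single such half-space
gives the linear representation of the estimator. No separate proof of
consistency, of a rate, or of uniform convergence is needed. The complete
proof is in Section~\ref{sec:p1}.

The statement has to be corrected first. As printed, Theorems~1 and~4 of
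\cite{wangma} are false: in Section~\ref{sec:example} all their hypotheses
hold, but the standardized estimator has limit $\Nor(0,4)$ instead of
$\Nor(0,1)$. The cause is a deterministic limit, display (S.7) of their
supplement, that does not follow from their assumptions. We state it in an
equivalent form as Assumption~\ref{asp3}, verify it under mild conditions on
the design and the densities, and prove that it is implied by the conclusion
of the theorem. Adding it therefore removes exactly the cases in which the
original statement fails.

Several ingredients are classical. For a scalar parameter, locating an
estimator through the sign of a monotone score is the argument of
\cite{ghosh1971}. In higher dimensions, monotonicity has been used to prove
uniform linearity of the score \citep{brown1985,ritov1987}, a step that we
bypass. The half-space inequality is the one used by \cite{minty1962} for
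monotone operators, and rounding a random point to a lattice is Le Cam's
discretization device \citep[Section 5.7]{vaart}. From \cite{wangma} we keep
the conditioning on the full data and the bound on a conditional variance by a
maximal weight times a first moment. What we add is the way these are
combined, together with the example and the necessity result.

\section{Problem Statement}

\subsection{Model}
Fix $\tau\in(0,1)$ and a dimension $p$. We observe
\[
  y_i=\beta_t\tp x_i+\varepsilon_i,\qquad i=1,\dots,N,
\]
where the $x_i\in\R^p$ are nonrandom and the errors are independent. The error
$\varepsilon_i$ has density $f_i(\cdot)=f_{\varepsilon\mid X}(\cdot,x_i)$ and
distribution function $F_i$ with $F_i(0)=\tau$. We write $\|\cdot\|$ for the
Euclidean norm and the associated operator norm.

\subsection{Full data conditions}
Let $\rho_\tau(u)=u\{\tau-I(u<0)\}$. The full data estimator of $\beta_t$
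minimizes $\sumN\rho_\tau(y_i-\beta\tp x_i)$. \cite{wangma} take the following
conditions from the analysis of this estimator in \cite{koenker}.

\begin{assumption}\label{asp1}\leavevmode
\begin{enumerate}[(a)]
\item Each $f_i$ is continuous, and $0<\inf_if_i(0)\le\sup_if_i(0)<\infty$.
\item We have $\max_{i\le N}\|x_i\|=o(\sqrt N)$ and, with $D_0$ and $D$
positive definite,
\[
  D_{N0}=\oneN\sumN x_ix_i\tp\to D_0,\qquad
  D_N=\oneN\sumN f_i(0)x_ix_i\tp\to D.
\]
\end{enumerate}
\end{assumption}

\section{Subsampling based estimation}

\subsection{The estimator and its asymptotic distribution}

Let $\Fn$ be the $\sigma$-field generated by the full data and by any pilot
sample, and let $\pi_1,\dots,\pi_N$ be positive $\Fn$-measurable variables
with sum one. Given $\Fn$, draw $n$ indices independently with these
probabilities. A star marks a quantity evaluated at a drawn index. The
estimator $\wt\beta$ is any measurable minimizer of
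\begin{equation}\label{eq:Q}
  Q_n^*(\beta)=\frac1n\sum_{j=1}^n
  \frac{\rho_\tau(y_j^*-\beta\tp x_j^*)}{N\pi_j^*}.
\end{equation}
All limits are taken along a sequence with $n\to\infty$, $N\to\infty$ and
$n=o(N)$. The conditions of \cite{wangma} on the probabilities are as follows.

\begin{assumption}\label{asp2}\leavevmode
\begin{enumerate}[(a)]
\item $\kappa_n=\max_{i\le N}\|x_i\|/(\sqrt nN\pi_i)=o_P(1)$.
\item For a fixed positive definite matrix $V$,
\[
  V_\pi=\sumN\frac{\{\tau-I(\varepsilon_i<0)\}^2x_ix_i\tp}{N^2\pi_i}
  =V+o_P(1).
\]
\end{enumerate}
\end{assumption}

The missing condition says that $D$ is the slope of the expected score on the
scale $n^{-1/2}$ at which $\wt\beta$ fluctuates.

\begin{assumption}\label{asp3}
For every $\lambda\in\R^p$,
\[
  m_n(\lambda)=\frac{\sqrt n}{N}\sumN
  x_i\{F_i(\lambda\tp x_i/\sqrt n)-\tau\}\to D\lambda.
\]
\end{assumption}

\begin{remark}\label{rem:suff}\upshape
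Assumption~\ref{asp3} follows from Assumption~\ref{asp1} if the densities are
equicontinuous at zero, that is, $\sup_i|f_i(t)-f_i(0)|\to0$ as $t\to0$, and
\begin{equation}\label{eq:L}
  \oneN\sumN\|x_i\|^2I(\|x_i\|>\eta\sqrt n)\to0\quad\text{for every }\eta>0.
\end{equation}
Indeed, $\omega(s)=\sup_i\sup_{0<|v|\le s}|\{F_i(v)-\tau\}/v-f_i(0)|$ is then
bounded and tends to $\omega(0)=0$ as $s\downarrow0$, and
\[
  \|m_n(\lambda)-D_N\lambda\|
  \le\frac{\|\lambda\|}{N}\sumN\|x_i\|^2\,\omega(\|\lambda\|\|x_i\|/\sqrt n).
\]
Splitting the sum at $\|x_i\|=\eta\sqrt n$ shows that it tends to zero.
Condition \eqref{eq:L} holds for bounded designs and for almost every
realization of i.i.d.\ covariates with finite second moment. For uniform
subsampling it is implied by Assumption~\ref{asp2}(a).
\end{remark}

\begin{theorem}\label{thm:1}
If Assumptions \ref{asp1}--\ref{asp3} hold, then
\begin{equation}\label{eq:main}
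  (D_N^{-1}V_\pi D_N^{-1})^{-1/2}\sqrt n(\wt\beta-\beta_t)
  \longrightarrow\Nor(0,I)
\end{equation}
in distribution. This remains true if Assumption~\ref{asp2}(b) is weakened to
$V_\pi=O_P(1)$ and $V_\pi^{-1}=O_P(1)$.
\end{theorem}

The next theorem shows that Assumption~\ref{asp3} costs no generality. It is
not used in the proof of Theorem~\ref{thm:1}.

\begin{theorem}[Necessity]\label{thm:2}
If Assumptions \ref{asp1} and \ref{asp2} and the conclusion \eqref{eq:main}
hold, then so does Assumption~\ref{asp3}.
\end{theorem}

\begin{remark}\upshape
The map $m_n$ is the gradient of the convex function
\begin{equation}\label{eq:M}
  M_n(\lambda)=\frac nN\sumN\int_0^{\lambda\tp x_i/\sqrt n}
  \{F_i(s)-\tau\}\,\mathrm ds.
\end{equation}
Display (S.7) of \cite{wangma} asserts that
$M_n(\lambda)\to\lambda\tp D\lambda/2$. This is equivalent to
Assumption~\ref{asp3}: integrate along rays for one direction, and use the
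convergence of gradients recalled in Section~\ref{sec:p2} for the other. Thus
the two proofs use the same deterministic input.
\end{remark}

\subsection{Optimal subsampling probabilities}

Let $H=I$ for L-optimality and $H=D_N^{-1}$ for A-optimality, and put
$a_i=|\tau-I(\varepsilon_i<0)|\,\|Hx_i\|$. In this subsection the $x_i$ are
nonzero. As \cite{wangma} observe, the Cauchy--Schwarz inequality shows that
$\tr(HV_\pi H)=N^{-2}\sumN a_i^2/\pi_i$ is smallest for $\pi_i\propto a_i$.
The corresponding value of $V_\pi$ is
\begin{equation}\label{eq:Vopt}
  V_\opt=\oneN\sumN\frac{\{\tau-I(\varepsilon_i<0)\}^2x_ix_i\tp}{a_i}
  \times\oneN\sumN a_i.
\end{equation}
Their two-step algorithm first computes an estimate $\wt\beta_0$ from a uniform
subsample of size $n_0$. It then obtains $\breve\beta_\opt$ by minimizing
\eqref{eq:Q} with
\[
  \pi_i\propto\wt a_i=|\tau-I(y_i<\wt\beta_0\tp x_i)|\,\|\wt Hx_i\|.
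\]
For L-optimality, $\wt H=I$. For A-optimality, $\wt H$ is the inverse of
$N^{-1}\sumN\wt f_i(0)x_ix_i\tp$, where $\wt f_i(0)$ is a pilot estimate of
$f_i(0)$; we take $\wt H=I$ if this matrix is singular.

\begin{theorem}\label{thm:3}
Suppose that Assumptions \ref{asp1} and \ref{asp3} hold, the densities are
equicontinuous at zero, $n_0\to\infty$, and
$A_N=N^{-1}\sumN x_ix_i\tp/\|x_i\|$ has a positive definite limit. For
A-optimality, suppose also that $\max_i|\wt f_i(0)-f_i(0)|=o_P(1)$. Then, in
distribution,
\[
  (D_N^{-1}V_\opt D_N^{-1})^{-1/2}\sqrt n(\breve\beta_\opt-\beta_t)
  \longrightarrow\Nor(0,I).
\]
\end{theorem}

This is a corrected form of Theorem~4 of \cite{wangma}. Besides
Assumption~\ref{asp3}, it takes the continuity at zero in
Assumption~\ref{asp1}(a) to be uniform in $i$. We use this only to control the
pilot estimator, whose consistency the original proof takes for granted, and
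we do not claim that it is necessary.

\section{Example}\label{sec:example}

We show that Assumptions \ref{asp1} and \ref{asp2} alone do not imply
\eqref{eq:main}. Take $p=1$, $\tau=1/2$ and standard normal errors, with
density $\phi$ and distribution function $\Phi$. Let $n\to\infty$ with
$n=o(\sqrt N)$, and set
\[
  x_i=\begin{cases}\sqrt{2k},& i=k^2,\ k=1,2,\dots,\\
  1,&\text{otherwise},\end{cases}
  \qquad \pi_i=\frac{x_i}{N\bar x},\qquad \bar x=\oneN\sumN x_i.
\]
Then $\sumN x_i^2=N+\lfloor\sqrt N\rfloor^2$ and
$\max_{i\le N}x_i\le\sqrt2N^{1/4}$, so Assumption~\ref{asp1} holds with
$D=2\phi(0)$. The covariates with square index sum to at most $\sqrt2N^{3/4}$,
so $\bar x\to1$. Hence $\kappa_n=\bar x/\sqrt n\to0$ and
$V_\pi=\bar x^2/4\to1/4$, and Assumption~\ref{asp2} holds.

The square indices supply half of $D$, but their contribution to
$m_n(\lambda)$ is at most $\sqrt{2n}\,N^{-1/4}\to0$ in absolute value.
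Therefore
\[
  m_n(\lambda)=\sqrt n\{\Phi(\lambda/\sqrt n)-1/2\}+o(1)
  \to\phi(0)\lambda=D\lambda/2.
\]
The proof of Theorem~\ref{thm:1} applies with $D/2$ in place of $D$ in its
last step, and shows that the left side of \eqref{eq:main} converges to
$\Nor(0,4)$. At $\tau=1/2$ these $\pi_i$ are the two-step probabilities,
whatever the pilot estimate. Since $V_\opt=V_\pi$ and $A_N=\bar x\to1$, the
example also contradicts Theorem~4 of \cite{wangma} as printed.

\bigskip
\begin{center}\Large Supplementary material\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\thesubsection}{S.\arabic{section}-\arabic{subsection}}

\section{Proofs of theorems}

\subsection{Proof of Theorem~\ref{thm:1}}\label{sec:p1}

Let $\wt\lambda=\sqrt n(\wt\beta-\beta_t)$ and
\[
  h_i(\lambda)=x_i\{I(\varepsilon_i<\lambda\tp x_i/\sqrt n)-\tau\},\qquad
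  S_n(\lambda)=\sum_{j=1}^n\frac{h_j^*(\lambda)}{\sqrt nN\pi_j^*},\qquad
  W_n=S_n(0).
\]
The vector $S_n(\lambda)$ is a subgradient at $\lambda$ of the convex function
$nQ_n^*(\beta_t+\lambda/\sqrt n)$, which $\wt\lambda$ minimizes. Hence
\begin{equation}\label{eq:half}
  (\wt\lambda-\lambda)\tp S_n(\lambda)\le0\quad\text{for all }\lambda\in\R^p.
\end{equation}

\medskip\noindent\textbf{Step 1: The score at a fixed point.}
Fix $\lambda$. The conditional mean of $S_n(\lambda)$ is
$\sqrt nN^{-1}\sumN h_i(\lambda)$. This is a sum of independent terms, with
mean $m_n(\lambda)$ and total variance at most $(n/N)\tr(D_{N0})\to0$. Thus
\begin{equation}\label{eq:mean}
  \Exp\{S_n(\lambda)\mid\Fn\}=m_n(\lambda)+o_P(1).
\end{equation}
The increments $d_i=h_i(\lambda)-h_i(0)$ satisfy $\|d_i\|\le\|x_i\|$, so
\begin{equation}\label{eq:var}
  \tr\,\Var\{S_n(\lambda)-W_n\mid\Fn\}
  \le\sumN\frac{\|d_i\|^2}{N^2\pi_i}
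  \le\kappa_n\times\frac{\sqrt n}{N}\sumN\|d_i\|.
\end{equation}
With $c=\sum_k|\lambda_k|$, we have
\[
  \Exp\|d_i\|=\|x_i\|\,|F_i(\lambda\tp x_i/\sqrt n)-F_i(0)|
  \le\sqrt p\sum_{k=1}^px_{ik}
  \{F_i(cx_{ik}/\sqrt n)-F_i(-cx_{ik}/\sqrt n)\},
\]
because every term on the right is nonnegative and the term with the largest
$|x_{ik}|$ already gives the bound. So the last factor in \eqref{eq:var} has
mean at most $\sqrt p\sum_ke_k\tp\{m_n(ce_k)-m_n(-ce_k)\}=O(1)$, where the
$e_k$ are the coordinate vectors. The conditional variance is therefore
$o_P(1)$. By Chebyshev's inequality, \eqref{eq:mean} and $m_n(0)=0$,
\begin{equation}\label{eq:lin}
  S_n(\lambda)=W_n+m_n(\lambda)+o_P(1).
\end{equation}

\medskip\noindent\textbf{Step 2: The score at zero.}
Let $\Sigma_N=D_N^{-1}V_\pi D_N^{-1}$, fix $t\in\R^p$, and put
$z=-D_N^{-1}\Sigma_N^{-1/2}t$, which is $\Fn$-measurable and $O_P(1)$. Given
$\Fn$, the variable $z\tp W_n$ is a sum of $n$ independent copies of a
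variable $\xi$ with
\[
  n\Exp(\xi\mid\Fn)=o_P(1),\qquad
  n\Exp(\xi^2\mid\Fn)=z\tp V_\pi z=\|t\|^2,\qquad
  |\xi|\le\|z\|\kappa_n=o_P(1),
\]
where the first relation is \eqref{eq:mean} at $\lambda=0$. Since
$|e^{\mathrm i\xi}-1-\mathrm i\xi+\xi^2/2|\le|\xi|^3$,
\[
  \Exp(e^{\mathrm iz\tp W_n}\mid\Fn)
  =\Big\{1-\frac{\|t\|^2/2+o_P(1)}{n}\Big\}^n=e^{-\|t\|^2/2}+o_P(1).
\]
The left side is bounded, so we may take expectations. This gives
\begin{equation}\label{eq:clt}
  -\Sigma_N^{-1/2}D_N^{-1}W_n\longrightarrow\Nor(0,I)
\end{equation}
in distribution. In particular, $W_n=O_P(1)$.

\medskip\noindent\textbf{Step 3: One test point.}
Put $\lambda^\circ=-D^{-1}W_n$ and write $\wt\lambda-\lambda^\circ=ru$, with
$r\ge0$ and $\|u\|=1$. We apply \eqref{eq:half} at a point near
$\lambda^\circ$ where the score points roughly along $u$. Fix $\delta>0$, and
define $\lambda^\dagger$ by letting $D\lambda^\dagger$ be the vector
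$3\delta u-W_n$ with each coordinate rounded down to a multiple of
$\delta/\sqrt p$. Then
\begin{equation}\label{eq:round}
  \|W_n+D\lambda^\dagger-3\delta u\|\le\delta,\qquad
  \|\lambda^\dagger-\lambda^\circ\|\le4\delta\|D^{-1}\|.
\end{equation}
By \eqref{eq:lin} and Assumption~\ref{asp3},
$S_n(\lambda)=W_n+D\lambda+o_P(1)$ for each fixed $\lambda$. The point
$\lambda^\dagger$ is $O_P(1)$ and lies in a fixed lattice, so outside an event
of arbitrarily small probability it belongs to a fixed finite set. By a union
bound over that set, the same expansion holds at $\lambda^\dagger$. Hence,
with probability tending to one,
$\|S_n(\lambda^\dagger)-3\delta u\|\le2\delta$, so that
$u\tp S_n(\lambda^\dagger)\ge\delta$ and $\|S_n(\lambda^\dagger)\|\le5\delta$.
On this event, \eqref{eq:half} and \eqref{eq:round} give
\[
  \delta r\le(\wt\lambda-\lambda^\circ)\tp S_n(\lambda^\dagger)
  \le(\lambda^\dagger-\lambda^\circ)\tp S_n(\lambda^\dagger)
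  \le20\delta^2\|D^{-1}\|.
\]
As $\delta$ is arbitrary, $r=o_P(1)$. Since $D_N\to D$, we obtain
$\wt\lambda=-D_N^{-1}W_n+o_P(1)$, and \eqref{eq:main} follows from
\eqref{eq:clt}. Assumption~\ref{asp2}(b) was used only through
$V_\pi=O_P(1)$ and $V_\pi^{-1}=O_P(1)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:2}}\label{sec:p2}

We use three facts about finite convex functions on $\R^p$
\citep[Theorems 10.9, 25.5 and 24.5]{rockafellar}. A pointwise bounded
sequence of them has a subsequence that converges pointwise to a finite convex
function $M$. The set $\mathcal C$ on which $M$ is differentiable has a null
complement, and $\nabla M$ is continuous on $\mathcal C$. If differentiable
convex functions converge pointwise to $M$, their gradients converge to
$\nabla M$ at each point of $\mathcal C$.

Relations \eqref{eq:half}, \eqref{eq:mean} and \eqref{eq:clt} were proved
without Assumption~\ref{asp3}, and \eqref{eq:lin} needed only that $m_n$ be
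pointwise bounded. By \eqref{eq:clt} and \eqref{eq:main}, the limit laws of
$W_n$ and $\wt\lambda$ are $\Nor(0,V)$ and $\Nor(0,D^{-1}VD^{-1})$.

We first show that $m_n(\lambda)$ is bounded for each $\lambda$. The total
conditional variance of $S_n(\lambda)$ is at most
$\tr(V_\pi)/\min(\tau,1-\tau)^2$, so $S_n(\lambda)=m_n(\lambda)+O_P(1)$.
Suppose that along a subsequence $\|m_n(\lambda)\|\to\infty$ and
$m_n(\lambda)/\|m_n(\lambda)\|\to u$. Dividing \eqref{eq:half} by
$\|m_n(\lambda)\|$ gives $u\tp(\wt\lambda-\lambda)\le o_P(1)$, which
contradicts the nondegenerate normal limit of $\wt\lambda$. So $m_n$ is
pointwise bounded and \eqref{eq:lin} holds.

The functions in \eqref{eq:M} satisfy
$0\le M_n(\lambda)\le\lambda\tp m_n(\lambda)$. Every subsequence therefore has
a further subsequence along which $M_n\to M$ pointwise and
$(\wt\lambda,-W_n)\to(\Lambda,Y)$ in distribution. It suffices to show that
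$M(\lambda)=\lambda\tp D\lambda/2$ for any such limit, because then
$m_n(\lambda)\to D\lambda$ along that subsequence for every $\lambda$.

Passing to the limit in \eqref{eq:half} and \eqref{eq:lin}, we find that,
almost surely,
\[
  (\Lambda-\lambda)\tp\{\nabla M(\lambda)-Y\}\le0
\]
for all $\lambda$ in a countable dense subset of $\mathcal C$. Also
$\Lambda\in\mathcal C$ almost surely, since $\Lambda$ has a density. Divide by
$\|\Lambda-\lambda\|$ and let $\lambda\to\Lambda$ within this subset. Any
limiting direction can be obtained, so $Y=\nabla M(\Lambda)$.

Both $Y$ and $D\Lambda$ have law $\Nor(0,V)$. We finish with the duality
argument for uniqueness of monotone transport maps \citep{brenier}. Let
$M^*(y)=\sup_\lambda\{\lambda\tp y-M(\lambda)\}$. Both $M$ and $M^*$ are
nonnegative, and $Y=\nabla M(\Lambda)$ gives
\[
  \Exp(\Lambda\tp Y)=\Exp M(\Lambda)+\Exp M^*(Y)
  =\Exp M(\Lambda)+\Exp M^*(D\Lambda)\ge\Exp(\Lambda\tp D\Lambda).
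\]
Since $\Exp(Y\tp D^{-1}Y)=\Exp(\Lambda\tp D\Lambda)$, it follows that
\[
  \Exp\{(Y-D\Lambda)\tp D^{-1}(Y-D\Lambda)\}
  =2\Exp(\Lambda\tp D\Lambda)-2\Exp(\Lambda\tp Y)\le0.
\]
The density of $\Lambda$ is positive everywhere, so
$\nabla M(\lambda)=D\lambda$ for almost every $\lambda$. As $M$ is locally
Lipschitz and $M(0)=0$, we conclude that $M(\lambda)=\lambda\tp D\lambda/2$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:3}}

We check the hypotheses of Theorem~\ref{thm:1}. Below, $c$ and $C$ are
positive constants that do not depend on $i$ or $N$. By equicontinuity and
Assumption~\ref{asp1}(a), the $f_i$ are uniformly bounded away from zero and
infinity on a common neighborhood of zero. Hence, for all $s\ge0$ and
$v\in\R$,
\begin{equation}\label{eq:dens}
  \Pr(|\varepsilon_i|\le s)\le Cs,\qquad
  \Exp\{\rho_\tau(\varepsilon_i-v)-\rho_\tau(\varepsilon_i)\}
  =\int_0^v\{F_i(t)-\tau\}\,\mathrm dt\ge c\min(v^2,1).
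\end{equation}

We first show that the pilot estimator is consistent. Let $G(b)$ be the
average of $\rho_\tau(\varepsilon_i-b\tp x_i)-\rho_\tau(\varepsilon_i)$ over
the pilot sample, and fix $\delta>0$. The variance of $G(b)$ is at most
$(n_0^{-1}+N^{-1})\|b\|^2\tr(D_{N0})$. The pilot average of $\|x_i\|$ is a
Lipschitz constant for $G$ and has bounded mean. A finite net therefore gives
$\sup_{\|b\|=\delta}|G(b)-\Exp G(b)|=o_P(1)$. For $\|b\|=\delta$ and
$v_i=b\tp x_i$, the Cauchy--Schwarz inequality gives
\[
  \Big(\frac{b\tp A_Nb}{\delta}\Big)^2\le\Big(\oneN\sumN|v_i|\Big)^2
  \le\{1+\delta^2\tr(D_{N0})\}\times\oneN\sumN\min(v_i^2,1).
\]
By \eqref{eq:dens}, $\Exp G$ is bounded away from zero on this sphere for
large $N$, so $G$ is positive there with probability tending to one. Since $G$
is convex and $G(0)=0$, its minimizer $\wt\beta_0-\beta_t$ then has norm less
than $\delta$.

When $\|\wt\beta_0-\beta_t\|<\delta$, we have
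\[
  |\wt a_i-a_i|\le\|\wt H-H\|\,\|x_i\|
  +\|H\|\,\|x_i\|\,I(|\varepsilon_i|\le\delta\|x_i\|).
\]
Here $\wt H-H=o_P(1)$, and by \eqref{eq:dens} the average over $i$ of the last
term has mean at most $C\delta\|H\|\tr(D_{N0})$. As $\delta$ is arbitrary,
\begin{equation}\label{eq:a}
  \oneN\sumN|\wt a_i-a_i|=o_P(1).
\end{equation}

With probability tending to one, both $a_i$ and $\wt a_i$ lie between
$c\|x_i\|$ and $C\|x_i\|$ for all $i$. On this event
$\sqrt n\kappa_n\le(C/c)\tr(A_N)$, so Assumption~\ref{asp2}(a) holds. Also,
$V_\opt$ lies between two positive constant multiples of $\tr(A_N)A_N$, so its
eigenvalues are bounded away from zero and infinity. Finally, $V_\pi$ is
\eqref{eq:Vopt} with $\wt a_i$ in place of $a_i$, and
$\|x_i\|^2|\wt a_i^{-1}-a_i^{-1}|\le c^{-2}|\wt a_i-a_i|$. Thus \eqref{eq:a}
gives $V_\pi-V_\opt=o_P(1)$. Theorem~\ref{thm:1} now applies with the weakened
form of Assumption~\ref{asp2}(b), and $V_\pi$ may be replaced by $V_\opt$ in
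its conclusion. \hfill$\square$

\end{document}
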